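# Tight Iteration Bounds for Semismooth Newton Projection onto the $\ell_{1,\infty}$-norm Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

The semismooth Newton algorithm of Chu et al. (2020) projects a $d\times m$ matrix onto the $\ell_{1,\infty}$-norm ball. It is stated to need $O(dm)$ iterations because every iteration crosses a breakpoint. We determine its worst case in exact arithmetic, from the standard starting point. For $d\ge2$ the worst case is exactly $dm$ iterations. The upper bound needs a new proof, since the breakpoint argument is invalid: there are matrices with $O(n^2)$ breakpoints, and exponentially long rows, that require $\Omega(n^3)$ iterations. The bound $dm$ also fails in a diagonal metric. With arbitrary positive weights and $d\ge\max(2,\log^2m)$, the worst case is $\Theta(dm^2\log d/\log(dm))$, whereas Newton's method with exact inner solves still needs only $O(dm)$ iterations.

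## 1. Introduction

Projection onto the $\ell_{1,\infty}$-norm ball is the inner step of projected gradient methods for jointly sparse models. It reduces to a scalar equation $s(\theta)=0$, where $s$ is convex and piecewise linear with $O(dm)$ breakpoints. Evaluating $s$ requires an $\ell_1$-ball projection in every row.

Quattoni et al. (2009) sort the breakpoints, and Perez et al. (2023) scan them with heaps. Chau et al. (2019) and Béjar et al. (2021) apply Newton's method to $s$ and solve the row problems exactly. The semismooth Newton algorithm (SNA) of Chu et al. (2020) replaces each row solve by a single update, so that an iteration is one pass over the data. Their Theorem 2 bounds the number of iterations by $O(dm)$.

Recently, Condat (2026) gave a prune-and-search algorithm with optimal running time $O(dm)$. That work also constructs hard inputs for SNA, on which the iteration count grows like $\log m$. For $m=1$, SNA is the algorithm of Michelot (1986), which can take a linear number of iterations (Cominetti et al., 2014; Condat, 2016). We know of no earlier lower bound of order $dm$ for SNA in general dimensions.

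We prove the following for exact arithmetic and the standard start $\theta=0$.

- For $d\ge2$, the worst case of SNA is exactly $dm$ iterations (Theorem 1). Additional row updates, including exact row solves, do not help on our example.
- For projection in a diagonal metric, as needed by adaptive gradient methods (Duchi et al., 2011), the worst case is $\Theta(dm^2\log d/\log(dm))$ when $d\ge\max(2,\log^2m)$ (Theorem 2). For $n\times n$ matrices this is $\Theta(n^3)$, against $O(n^2)$ with exact row solves.
- Even without weights, the iteration count is not linear in the number of breakpoints (Corollary 1).

The difficulty is that a single row update can overshoot, after which the row may walk back through pieces it has already visited. With unit weights, we show that such repetitions are always offset by pieces that are skipped. With general weights, they can fill a constant fraction of the iterations.

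Section 2 fixes the notation. Sections 3 and 4 treat the Euclidean and the weighted problem. Section 5 gives counterexamples to the breakpoint argument, and Section 6 concludes.

## 2. Notation and Problem Formulation

Logarithms are to base 2. Let $\boldsymbol A\in\mathbb R^{d\times m}$ be nonnegative, and let $0<C<\|\boldsymbol A\|_{1,\infty}=\sum_i\max_jA_{i,j}$. For the analysis, we order each row so that $A_{i,1}\ge\dots\ge A_{i,m}$. Given weights $h_{i,j}>0$, consider

$$\min_{\boldsymbol W}\ \tfrac12\sum_{i,j}h_{i,j}(W_{i,j}-A_{i,j})^2,\quad s.t.\ \|\boldsymbol W\|_{1,\infty}\le C.$$

Chu et al. (2020) treat the *Euclidean* case $h_{i,j}=1$. Define

$$g_i(\mu)=\sum_jh_{i,j}\max(A_{i,j}-\mu,0),\qquad \tilde\mu_i(\theta)=\min\{\mu\ge0\mid g_i(\mu)\le\theta\},$$

and $s(\theta)=\sum_i\tilde\mu_i(\theta)-C$. The breakpoints of $s$ are among the values $g_i(A_{i,j})$ and $g_i(0)$. By the KKT conditions, the solution is $W_{i,j}=\min(A_{i,j},\mu_i^*)$, where $\theta^*>0$ is the unique root of $s$ and $\mu_i^*=\tilde\mu_i(\theta^*)$.

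A value $\mu\le A_{i,1}$ lies on *piece* $k=|\{j\mid A_{i,j}\ge\mu\}|$ of row $i$. Put $\sigma_{i,k}=\sum_{j\le k}h_{i,j}$ and $S_{i,k}=\sum_{j\le k}h_{i,j}A_{i,j}$. Then $g_i(\mu)\ge S_{i,k}-\sigma_{i,k}\mu$, with equality on piece $k$.

SNA starts from $\theta^{(0)}=0$ and $\mu_i^{(0)}=A_{i,1}$. At time $t$, let $\mathcal G^{(t)}=\{i\mid\theta^{(t)}\le g_i(0)\}$, and let $k_i=k_i^{(t)}$ be the piece of $\mu_i^{(t)}$. The next iterate solves

$$S_{i,k_i}-\sigma_{i,k_i}\mu_i^{(t+1)}=\theta^{(t+1)}\quad(i\in\mathcal G^{(t)}),\qquad\sum_{i\in\mathcal G^{(t)}}\mu_i^{(t+1)}=C.\tag{1}$$

Rows outside $\mathcal G^{(t)}$ are not updated. For unit weights, this is Algorithm 2 of Chu et al. (2020). The *iteration count* $T$ is the first $t$ with $\theta^{(t)}=\theta^*$.

We measure errors by $\delta^{(t)}=\theta^*-\theta^{(t)}$ and $x_i^{(t)}=\mu_i^*-\mu_i^{(t)}$, and we set

$$c_i(k)=\theta^*-S_{i,k}+\sigma_{i,k}\mu_i^*\ \ge\ \theta^*-g_i(\mu_i^*)\ \ge\ 0.$$

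**Lemma 1** *The sequence $\delta^{(t)}$ is nonnegative and nonincreasing. The sets $\mathcal G^{(t)}$ are nested and contain every row with $\mu_i^*>0$, and a row leaves them only with $\mu_i<0$. For $i\in\mathcal G^{(t)}$ we have $g_i(\mu_i^{(t)})\ge\theta^{(t)}$. Moreover,*

$$\sigma_{i,k_i}x_i^{(t+1)}=c_i(k_i)-\delta^{(t+1)}\quad(i\in\mathcal G^{(t)}),\qquad\sum_{i\in\mathcal G^{(t)}}x_i^{(t+1)}=0.\tag{2}$$

*Thus $\delta^{(t+1)}$ is the mean of the $c_i(k_i)$ with weights proportional to $1/\sigma_{i,k_i}$. Finally, $\max(\boldsymbol\mu^{(T)},0)=\boldsymbol\mu^*$.*

**Proof:** Assume inductively that $0\le\theta^{(t)}\le\theta^*$, that $\mu_i^{(t)}\le A_{i,1}$ and $g_i(\mu_i^{(t)})\ge\theta^{(t)}$ on $\mathcal G^{(t)}$, and that $\sum_{\mathcal G^{(t)}}\mu_i^{(t)}\ge C$. All of this holds at $t=0$.

A row with $\mu_i^*>0$ has $g_i(0)>\theta^*$, so it belongs to $\mathcal G^{(t)}$. Hence (1) gives (2), and $\delta^{(t+1)}\ge0$. If $\theta^{(t+1)}<\theta^{(t)}$, every updated $\mu_i$ would increase, contradicting the sum in (1). So $\theta^{(t+1)}\ge\theta^{(t)}$.

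Equation (1) also gives $\mu_i^{(t+1)}\le A_{i,1}$ and $g_i(\mu_i^{(t+1)})\ge\theta^{(t+1)}$. A departing row therefore has $g_i(\mu_i^{(t+1)})>g_i(0)$, so $\mu_i^{(t+1)}<0$. This completes the induction. If $\delta^{(t+1)}=0$, all the $c_i(k_i)$ in (2) vanish, and so do the $x_i^{(t+1)}$. ■

## 3. The Exact Iteration Count for Euclidean Projection

In this section $h_{i,j}=1$, so $\sigma_{i,k}=k$.

### 3.1. A Matrix That Needs $dm$ Iterations

As in the known examples for Michelot's algorithm, we use rapidly shrinking gaps. We interleave them across the rows.

**Proposition 1** *For $d\ge2$ and $m\ge1$, some instance has $T=dm$. This remains true if every iteration is followed by any number of row updates $\mu_i\leftarrow(S_{i,k_i}-\theta)/k_i$ at fixed $\theta$, with $k_i$ recomputed each time.*

**Proof:** Let $\epsilon=1/(4dm^2)$. Put $\gamma_t=1$ for $t\le0$, $\gamma_t=\epsilon^t$ for $0<t<dm$, and $\gamma_{dm}=0$. Give piece $k$ of row $i$ the *label* $u=(k-1)d+i$, and let $a_u=\gamma_{u-d}-\gamma_u$. Set

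$$A_{i,k}=a_u\ \ (i<d),\qquad A_{d,k}=1+a_u,\qquad C=1.$$

The rows are strictly decreasing. Telescoping gives $\theta^*=1$, $\boldsymbol\mu^*=(0,\dots,0,1)$ and $c_i(k)=\gamma_u$.

We claim that, just before iteration $t\le dm$:

- $\mathcal G$ consists of the rows that own a label $\ge t$;
- one row is on the piece labelled $t$;
- all other rows of $\mathcal G$ are on pieces with larger labels.

This holds for $t=1$. Suppose it holds for some $t<dm$. Then $\mathcal G$ has at least two rows, and the owner of $t$ has weight at least $1/(dm)$ in the mean of Lemma 1. Hence

$$4m\epsilon\gamma_t\le\delta^{(t)}<\gamma_t.$$

A row $i<d$ with last label $u$ has $g_i(0)=1-\gamma_u$. It is therefore removed exactly when $u\le t$.

By (2), the owner of $t$ moves below $\mu_i^*$, and so onto piece $m$. If it is not removed, that piece has label greater than $t$.

Now consider any update at level $\theta^{(t)}$ from a piece $k$ with label greater than $t$. It gives

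$$3\epsilon\gamma_t\le\mu_i-\mu_i^*<\gamma_t/k.$$

Let $u$ be the first label of this row that exceeds $t$. All its entries after $a_u$ satisfy $a_{u'}\le\epsilon\gamma_t$. If the row does not own $t$, then $a_u\ge\gamma_{t-1}-\epsilon\gamma_t\ge\gamma_t$. If it owns $t$, then $k\ge2$ and $a_u\ge\gamma_t/2$. In both cases the update lands on the piece labelled $u$.

The owner of $t+1$ differs from the owner of $t$, so it is now on the piece labelled $t+1$. This proves the claim, with or without extra updates. Thus $\delta^{(t)}>0$ for $t<dm$, and $\delta^{(dm)}=\gamma_{dm}=0$. ■

Finitely many extra updates solve a row exactly. Proposition 1 therefore also applies to the iterations of Chau et al. (2019) and Béjar et al. (2021) when they are started from $\theta=0$.

### 3.2. Counting Repeated Pieces

Suppose $\delta^{(t+1)}>0$. We *charge* time $t$ to a row $i\in\mathcal G^{(t)}$ if

$$\mu_i^*>0\ \text{ and }\ x_i^{(t+1)}\ge0,\qquad\text{or}\qquad\mu_i^*=0\ \text{ and }\ x_i^{(t+1)}>0.$$

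The errors in (2) sum to zero, and some row has $\mu_i^*>0$. So every such time is charged to at least one row.

Fix a row with $\mu^*>0$ and drop its index. Let $K$ be the piece of $\mu^*$, and put

$$z_j=\mu^*-A_{K+j},\qquad R(q)=z_1+\dots+z_q,$$

so that $0<z_1\le\dots\le z_{m-K}$. The function $c$ is nonincreasing on $\{1,\dots,K\}$, with $c(K)=0$ and $c(K+q)=R(q)$.

At a time charged to this row, (2) gives $c(k^{(t)})\ge\delta^{(t+1)}>0$, so $k^{(t)}\ne K$. We call the time a *jump* if $k^{(t)}<K$. If $k^{(t)}=K+q>K$, we call it a *return* of *level* $q$ and *size* $z_q$.

A return has $x^{(t)}\ge z_q>0$, so $t\ge1$ and time $t-1$ is also charged to the row. Hence the returns form *blocks* of consecutive times, each immediately preceded by a jump.

**Lemma 2** *There are at most $K-1$ jumps, and the $e$-th starts from a piece $k\ge e$. A jump at time $t$ satisfies $k^{(t)}x^{(t+1)}<\delta^{(t)}-\delta^{(t+1)}$.*

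**Proof:** At a jump, $x^{(t)}<0$. By Lemma 1,

$$\theta^{(t)}\le g(\mu^{(t)})=\theta^*-c(k^{(t)})+k^{(t)}x^{(t)}.$$

Therefore $\delta^{(t+1)}\le c(k^{(t)})<\delta^{(t)}$. Successive jumps thus have strictly decreasing $c$, and hence strictly increasing $k$. The last claim follows from (2). ■

The next lemma trades change of slope against distance travelled, in the spirit of Radzik's (1992) analysis of the discrete Newton method.

**Lemma 3** *Consecutive returns have levels $q_1>\dots>q_a$, and*

$$\sum_{j=2}^az_{q_j}\le\min\left\{\frac{R(q_1)-R(q_a)}{K+1},\ \sqrt{\frac{R(q_1)z_{q_1}}K}\right\}.$$

**Proof:** Let $q,q'$ be the levels at times $t,t+1$. By (2),

$$(K+q)z_{q'}\le(K+q)x^{(t+1)}<R(q)\le qz_q,$$

so $\nu=q-q'\ge1$. Since $R(q')\le q'z_{q'}$, we obtain

$$(K+\nu)z_{q'}\le R(q)-R(q')\le\nu z_q.$$

The left inequality telescopes to the first bound. The two inequalities also give $\nu z_{q'}\le R(q)-R(q')$ and $Kz_{q'}\le\nu(z_q-z_{q'})$. Multiplying these yields

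$$Kz_{q'}^2\le\big(R(q)-R(q')\big)(z_q-z_{q'}).$$

Taking square roots, summing and applying Cauchy–Schwarz gives the second bound. ■

Different blocks may visit the same level. Nevertheless, the total number of returns never exceeds the number of levels.

**Lemma 4** *There are at most $m-K$ returns.*

**Proof:** Suppose there are more, and sort their levels as $q_{[1]}\le q_{[2]}\le\cdots$. Let $Q+1$ be the least index $j$ with $q_{[j]}<j$. Then $q_{[j]}\ge j$ for $j\le Q$, and $q_{[Q+1]}=Q$.

Let $V$ be the set of returns of level at most $Q$, and put $X=R(Q)$. Let $Z$ be the total size of $V$ with its earliest return omitted. The omitted size is at most $z_Q=z_{q_{[Q+1]}}$, so

$$X=\sum_{j\le Q}z_j\le\sum_{j\le Q}z_{q_{[j]}}\le Z.\tag{3}$$

We show that $Z<X$. Number the blocks that meet $V$ as $1,\dots,J$ in time order. Then $J\le K-1$, and each of them meets $V$ in a final segment.

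Let the last return of block 1 have time $t_1$ and level $q$, and put $D=\delta^{(t_1+1)}$. Then $0<D\le R(q)\le X$. By Lemma 3, block 1 contributes at most $(X-D)/(K+1)$ to $Z$. If $J=1$, this already gives $Z<X$.

Suppose $J\ge2$, so that $K\ge3$. For $e\ge2$, let $u_e$ be the size of the first return of block $e$ that lies in $V$. The jump preceding this block occurs at a time $t_e>t_1$, starts from a piece at least $e$, and has $x^{(t_e+1)}\ge u_e$. Lemma 2 gives

$$\sum_{e=2}^Je\,u_e<\sum_{e=2}^J\big(\delta^{(t_e)}-\delta^{(t_e+1)}\big)\le D.$$

By Lemma 3, block $e$ contributes at most $u_e+\sqrt{Xu_e/K}$ to $Z$. We have $\sum_eu_e<D/2$. Also $\sum_{e=2}^{K-1}1/e\le K/4$, as one checks for $K=3,4$ and then by induction. Cauchy–Schwarz now gives

$$\sum_{e=2}^J\sqrt{\frac{Xu_e}K}\le\sqrt{\frac{XD}K\sum_{e=2}^{K-1}\frac1e}\le\frac{\sqrt{XD}}2\le\frac{X+D}4.$$

Consequently,

$$Z<\frac{X-D}4+\frac D2+\frac{X+D}4=\frac{X+D}2\le X,$$

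which contradicts (3). ■

### 3.3. The Worst Case

**Theorem 1** *For $d\ge2$ and $m\ge1$, the largest iteration count of SNA over Euclidean $d\times m$ instances is exactly $dm$.*

**Proof:** By Lemmas 2 and 4, a row with $\mu_i^*>0$ is charged at most $m-1$ times.

Suppose a row with $\mu_i^*=0$ is charged at time $t$ on piece $k$. Then $\mu_i^{(t+1)}<0$, so $\theta^{(t+1)}>S_{i,k}$. If the row were in $\mathcal G$ and on piece $k$ at a later time, Lemma 1 would give $S_{i,k}-k\mu_i\ge\theta>S_{i,k}$. This forces $\mu_i<0$, hence $k=m$ and $\theta>g_i(0)$, contradicting $i\in\mathcal G$. So such a row is charged at most $m$ times.

At least one row has $\mu_i^*>0$. Hence at most $dm-1$ iterations end with $\delta>0$, and $T\le dm$. Proposition 1 gives equality. ■

## 4. The Weighted Variant of the Algorithm

Lemmas 2–4 use the fact that piece $k$ has slope $k$. We now show that the linear bound fails for general slopes.

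### 4.1. An Equivalent Game for Widely Separated Slopes

A *board* consists of a number $M>0$ and $d$ rows. Row $i$ is a partition of $[0,\infty)$ into at most $m$ half-open *cells*, with left ends $0=\xi_{i,1}<\xi_{i,2}<\cdots$. All cells have distinct positive integer *ranks*, which increase along each row.

A *position* occupies one cell in each row, initially the first. The occupied cell of lowest rank is the *leader*. The *surplus* $\phi$ is $M$ minus the sum of the left ends of the occupied cells. In one *move*, all rows act simultaneously:

- The leader's row goes to the cell containing $\xi+\phi$, where $\xi$ is the leader's left end.
- Every other row steps back one cell if the preceding cell exists and has higher rank than the leader. Otherwise it stays.

The move is *regular* if $\phi>0$ and $\xi+\phi$ is not an endpoint of a cell.

**Lemma 5** *Suppose the first $T_0$ moves are regular and each changes the position. Then some $d\times m$ instance with integer weights has $T\ge T_0$, and all its iterates $\mu_i^{(t)}$ are positive.*

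**Proof:** Take $B>M+\max\xi_{i,j}$, and set $A_{i,j}=B-\xi_{i,j}$ and $C=dB-M$. For a large integer $\rho$, choose the weights so that $\sigma_{i,j}=\rho^{\operatorname{rank}(i,j)}$. Pad short rows with zeros of weight 1.

Put $y_i=B-\mu_i$. Each iteration gives $y_i\ge0$ and $\sum_iy_i=M$. Hence $\mu_i>0$, and by Lemma 1 no row is removed. The piece of $\mu_i$ is the cell containing $y_i$.

Let the cell occupied in row $i$ have left end $\xi_i$ and slope $\sigma_i$, and put $f_i=g_i(B-\xi_i)$. Equation (1) becomes

$$y_i'=\xi_i+\frac{\theta'-f_i}{\sigma_i},\qquad\sum_iy_i'=M.$$

Keep the board fixed and let $\rho\to\infty$. For a first cell, $f_i=0$. Otherwise $f_i=\Theta(\rho^{r_i})$, where $r_i$ is the rank of the preceding cell. In both cases $f_i/\sigma_i=O(1/\rho)$. Summing over the rows gives

$$\theta'=\sigma_{\rm leader}\big(\phi+O(1/\rho)\big).$$

So the leader's row has $y_i'=\xi_i+\phi+O(1/\rho)$. Every other row has $y_i'=\xi_i+O(1/\rho)$, and $y_i'<\xi_i$ exactly when its preceding cell exists and outranks the leader. For large $\rho$, SNA therefore follows the first $T_0$ moves.

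If $\theta^{(t)}=\theta^*$, then $\boldsymbol\mu^{(t)}=\boldsymbol\mu^*>0$, and the next iteration leaves the position unchanged. Hence $T\ge T_0$. ■

### 4.2. A Long Game

The game is played in rounds. In each round, $\kappa$ rows overshoot and slowly walk back. Their positions encode the $\kappa$ digits of the round number. This leaves exactly enough surplus to hold a clock row in place during the walk.

**Proposition 2** *Let $n=\lfloor(m-1)/2\rfloor$, $1\le\kappa<n$ and $b=\lfloor d/(8\kappa)\rfloor$. If $b^\kappa\ge dm$, then some instance with integer weights and positive iterates has $T\ge n^2\lfloor d/(4\kappa)\rfloor$.*

**Proof:** Put $N=n\lfloor d/(4\kappa)\rfloor$, $\eta=1/(8dn)$ and $M=\kappa N+3/2$. The rounds are $r=0,\dots,N-1$. Since $N\le b^\kappa$, we can write $r=\sum_{j=1}^\kappa v_j(r)$, where $v_j(r)$ is $b^{j-1}$ times the $j$-th digit of $r$ in base $b$.

*Rows.* For each $j$, classify the rounds by the pair $(v_j(r),\,r\bmod2)$. Split each class into as few batches of at most $n$ rounds as possible. Each batch gets a *worker* row whose cells are, from left to right:

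1. a *launch* cell $\lambda_{r,j}$ of length $\eta$ for each round $r$ of the batch, in increasing order;
2. a *long* cell ending at $N-v_j$;
3. a *gate* cell of length $1/\kappa$;
4. $n-j$ *delay* cells, each of length $\eta$ except the last, which is unbounded.

Also split the rounds into $N/n$ consecutive batches of size $n$. Each gets a *clock* row, with a cell $\tau_r$ of length 1 for each of its rounds, followed by an unbounded cell.

Every row has at most $2n+1\le m$ cells. The number of rows is at most $\kappa(N/n+2b)+N/n\le3d/4$. Add single-cell rows to reach $d$.

*Ranks.* The lowest ranks go, in order, to

$$\lambda_{0,1},\dots,\lambda_{0,\kappa},\tau_0,\ \lambda_{1,1},\dots,\lambda_{1,\kappa},\tau_1,\ \dots$$

All other cells get higher ranks, increasing along each row.

*Nominal positions.* The *nominal* left end of a launch or long cell is $0$, and that of a delay cell is $N-v_j+1/\kappa$. For other cells it is the true left end. A true left end exceeds the nominal one by at most $n\eta$. So the true surplus is below the nominal surplus by at most $1/8$.

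*Invariant.* Each round takes $n+1$ moves. At the start of round $r$, the workers of round $r-1$ are on their long cells. Every other row is on its first cell that does not belong to an earlier round. This holds for $r=0$, and we now follow round $r$.

By parity, the workers of round $r-1$ are not used in round $r$. They step back through their unused launch cells and stop on the first of them within $n-1$ moves. If there is none, they stay on the long cell. Their nominal left ends remain $0$, and their cells outrank $\tau_r$.

Apart from these workers, a row stays in place until it contains the leader. The left ends in the clock rows sum to $r$. Write $v_j=v_j(r)$.

*Moves $j=1,\dots,\kappa$.* The leader is $\lambda_{r,j}$, and workers $1,\dots,j-1$ of this round are on delay cells. The nominal surplus is

$$M-r-\sum_{l<j}\Big(N-v_l+\frac1\kappa\Big)=\frac12+\sum_{l\ge j}\Big(N-v_l+\frac1\kappa\Big).$$

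Hence worker $j$ lands strictly inside its last delay cell. From then on it steps back one cell per move. It has $n-j$ delay cells, so it reaches its gate at the end of move $n$.

*Moves $\kappa+1,\dots,n$.* The leader is $\tau_r$, and all $\kappa$ workers start each move on delay cells. The nominal surplus is $1/2$, so the clock stays in $\tau_r$.

*Move $n+1$.* The workers are on their gates, and the nominal surplus is $3/2$. The clock moves into the interior of the cell after $\tau_r$, and the workers step back to their long cells. This restores the invariant.

All $N(n+1)$ moves are regular and change the position. Lemma 5 completes the proof. ■

### 4.3. A Matching Upper Bound

**Proposition 3** *For arbitrary positive weights, $T\le dm^2+1$. Moreover, for every integer $\kappa\ge1$,*

$$T\le1+dm+\frac{dm^2}\kappa+2dm\left\lceil\frac m\kappa\right\rceil+m(d\kappa)^\kappa.\tag{4}$$

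**Proof:** At time $t\ge1$, a row *advances* if it has just left $\mathcal G$, or if it remains in $\mathcal G$ and its piece has increased. It *retreats* if it remains in $\mathcal G$ and its piece has decreased. Otherwise it *rests*.

If a row advances from piece $k$ to a higher piece, then $\theta^{(t)}\ge g_i(A_{i,k+1})$. On piece $k$ we have $g_i<g_i(A_{i,k+1})$, so by Lemma 1 the row never occupies piece $k$ again. Thus there are at most $dm$ advances in total.

A resting row of $\mathcal G^{(t)}$ has $g_i(\mu_i^{(t)})=\theta^{(t)}$, as does every row at time $0$. Its value is then $\tilde\mu_i(\theta^{(t)})$, and it cannot retreat at time $t+1$. So retreats occur in at most $dm$ *streaks*, each following an advance and each of length at most $m-1$. If all rows rest, then $s(\theta^{(t)})=0$. This proves $T\le1+dm+dm(m-1)=dm^2+1$.

For (4), consider the times $1\le t<T$ at which no row advances. Split them into maximal intervals, called *phases*, on which the nonempty set $\mathcal P$ of retreating rows is constant. Each phase begins just after an advance or just after the end of a streak. Hence there are at most $2dm$ phases, each of length less than $m$.

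Put $L=\lceil m/\kappa\rceil$. Phases with $|\mathcal P|>\kappa$ have total length at most $dm^2/\kappa$. Phases of length at most $L$ have total length at most $2dmL$.

Take any remaining phase $[t_1,t_2]$. Each row $i\in\mathcal P$ retreats by at least $L$ pieces between $t_1$ and $t_2$. So some multiple $j_i$ of $L$ satisfies $k_i^{(t_2)}<j_i\le k_i^{(t_1)}$, and

$$\sum_{i\in\mathcal P}\mu_i^{(t_1)}\le\sum_{i\in\mathcal P}A_{i,j_i}<\sum_{i\in\mathcal P}\mu_i^{(t_2)}.\tag{5}$$

In every phase with retreating set $\mathcal P$,

$$\sum_{i\in\mathcal P}\mu_i^{(t)}=C-\sum_{i\notin\mathcal P}\tilde\mu_i(\theta^{(t)}),$$

and the right side is nondecreasing in $t$. By (5), two phases cannot have the same set $\{(i,j_i)\mid i\in\mathcal P\}$. Such a set consists of at most $\kappa$ out of at most $d\kappa$ possible pairs. So at most $(d\kappa)^\kappa$ phases remain, and (4) follows. ■

**Theorem 2** *For $d\ge\max(2,\log^2m)$, the largest iteration count of SNA over $d\times m$ instances with arbitrary positive weights is*

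$$\Theta\!\left(\frac{dm^2\log d}{\log(dm)}\right),$$

*with absolute constants.*

**Proof:** For the upper bound, let $\kappa=\lfloor\log m/(4\log d)\rfloor$. If $\kappa=0$, use $T\le dm^2+1$. Otherwise $\kappa\le\min(d,m)$ and $(d\kappa)^\kappa\le d^{2\kappa}\le\sqrt m$. Then (4) gives $T=O(dm^2/\kappa)$.

For the lower bound, Theorem 1 covers bounded $m$. If $m$ is large, then so is $d$. Take

$$\kappa=\left\lceil\frac{4\log(dm)}{\log d}\right\rceil\le5+4\log m\le5+4\sqrt d.$$

Then $\kappa<n$ and $b\ge d^{1/4}$, so $b^\kappa\ge dm$. Proposition 2 gives $T=\Omega(dm^2/\kappa)$. ■

## 5. Counterexamples to the Breakpoint Argument

With exact row solves, the iteration is Newton's method on the convex function $s$. Every nonfinal step then reaches or passes a breakpoint, so $O(dm)$ steps suffice for any weights.

Proposition 3 of Chu et al. (2020), on which their Theorem 2 rests, asserts this property for SNA. It says that if $s$ is positive at the next breakpoint, then the next iterate passes that breakpoint. Take unit weights and

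$$\boldsymbol A=\begin{pmatrix}100&90&50\\100&24&0\end{pmatrix},\qquad C=80.$$

The positive breakpoints are $10,76,90,124,240$, and $s(76)=57+24-80=1>0$. The first iteration gives $\theta^{(1)}=60$ and $\boldsymbol\mu^{(1)}=(40,40)$. The second solves $(240-\theta)/3+(100-\theta)=80$ and gives $\theta^{(2)}=75<76$. So the assertion fails.

It cannot be repaired by allowing a constant number of iterations per breakpoint.

**Corollary 1** *For every large $n$, there is a Euclidean instance with $n$ rows, each containing at most $n+1$ distinct values, on which SNA takes $\Omega(n^3)$ iterations. Its function $s$ has $O(n^2)$ breakpoints.*

**Proof:** Take the instance of Proposition 2 used in Theorem 2, with $d=m=n$. Replace each entry by $h_{i,j}$ copies of weight 1, and pad the rows with zeros to a common length. The functions $g_i$ are unchanged on $\mu\ge0$. All iterates are positive, so the run is unchanged. ■

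These rows are at least exponentially long in $n$, so there is no conflict with Theorem 1.

## 6. Conclusion

From its standard start and for $d\ge2$, SNA needs exactly $dm$ iterations in the worst Euclidean case. The $O(dm)$ bound is therefore true for that start and cannot be improved, although the breakpoint argument does not establish it. In a diagonal metric, the bound fails by a factor of order $m\log d/\log(dm)$ when $d\ge\max(2,\log^2m)$.

Our lower bounds use entries of growing precision or widely spread weights, and we make no claim about fixed-precision data. The exact order of the weighted worst case for $d<\log^2m$ remains open.
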